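\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\En}{\mathcal E}
\newcommand{\Ph}{\widehat P}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Universality of geometric quantiles for bounded spatio-temporal fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometric quantiles have been proposed for regression with a response observed at very many locations. We determine how the information they retain depends on the $\ell_r$ norm in the loss. We consider bounded fields with arbitrary spatial dependence, and parameters that are unchanged by relabeling or duplicating the locations and are uniformly continuous under small average perturbations. Call the $\ell_r$ quantiles \emph{universal} if every such parameter that some method can estimate, uniformly in the number of locations, is asymptotically a uniformly continuous function of the full quantile map. For $1\le r<\infty$, we prove that universality holds if and only if $r$ is neither $1$ nor an even integer. Thus site-by-site quantiles and Euclidean geometric quantiles both fail, while every norm strictly between them succeeds. The main tool is a dimension-free inversion inequality, which recovers the joint law at $k$ random locations with a H\"older exponent of the optimal order $1/k$. Applications include simultaneous confidence sets in regression with conditionally independent responses and, for $1<r<2$, a two-sample test. Neither needs an upper bound on the number of locations.
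\end{abstract}

{\small\noindent\textbf{Key words and phrases:} Energy distance, identifiability, multivariate quantiles, ultrahigh dimension.

\noindent\textbf{MSC2020 subject classifications:} Primary 62G05, 62H05; secondary 62G08, 62M30.}

\section{Introduction}

An electricity network is strained when many households reach peak demand together. A summary of the demand distribution should therefore describe both the tail at each household and the joint behavior of many households. It must also be estimable from a record that may be far shorter than the list of households. Similar needs arise for rainfall, pollution and financial losses.

Quantile regression \citep{KB} offers two established summaries. One models the quantiles at each location, as in \citet{Reich}. The other treats the field as a single vector and uses the Euclidean geometric quantile of \citet{Chaudhuri}. \citet{DNR} develop the second approach for spatio-temporal data, with $n$ time points and $p=o(\sqrt n)$ locations, and raise the question of identifiability as the set of locations grows. The two summaries minimize the same loss, with the $\ell_1$ and $\ell_2$ norms respectively. We ask what a quantile of this kind identifies when the locations are very numerous, and which norm should be used.

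Much is known about estimation. Geometric quantiles in infinite dimension are studied by \citet{CC14} and \citet{CC19}, and \citet{GYK} prove a dimension-free uniform rate for the Euclidean spatial distribution function. Exact identification is also well understood. Euclidean geometric quantiles determine the law \citep{Kolt}, as does the associated depth \citep{GK}. The expected distance to a variable point determines a law on a fixed $L_r$ space for every $1<r<\infty$ \citep{Linde,GorKol}. These uniqueness theorems give no bound that is uniform in the dimension, and such a bound is needed when the quantiles are only estimated. Work on two-sample tests suggests a difficulty. For weakly dependent coordinates, the Euclidean energy distance mainly detects means and variances, and its $\ell_1$ version detects univariate marginals \citep{ZS}. \citet{CZ} reach marginals on prescribed groups of coordinates by building the groups into the distance.

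In this paper we answer the question for bounded fields and all $1\le r<\infty$. We work with parameters that are invariant under relabeling and duplication of sites and are stable under small average perturbations. Suppose that $r\notin\{1,2,4,6,\dots\}$. Theorem~\ref{thm:main} shows that such a parameter can be estimated uniformly in the number of sites if and only if it is asymptotically a uniformly continuous function of the $\ell_r$ quantile map. A single family of quantiles thus captures every such parameter that any method can estimate. For each excluded value of $r$ this is false. In particular, two fields can have identical site-by-site quantiles and asymptotically interchangeable Euclidean quantiles, yet different frequencies of simultaneous peaks. The positive result rests on the inversion inequality of Theorem~\ref{thm:inv}.

Two ingredients have clear antecedents. The role of even exponents in one dimension goes back to the equimeasurability theorem of \citet{Plotkin} and \citet{Rudin}, of which Lemma~\ref{lem:rep} is a quantitative form. Characterizing estimable parameters by continuity is a theme of graph limit theory \citep{BCLSV}. Related sampling theories are given by \citet{CH}, \citet{GR} and \citet{LC}, and the equivalence of (i)--(iii) in Theorem~\ref{thm:main} belongs to that tradition. The contributions here are the inversion inequality, the characterization by quantiles, and the exact set of norms for which they hold.

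Sections~\ref{sec:frame} and~\ref{sec:est} set out the framework and the estimator. Section~\ref{sec:main} states the main results, and Section~\ref{sec:inf} applies them to inference. Proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:ex} works through a model of peak demand.

\section{Spatio-temporal framework}\label{sec:frame}

Consider a population of $m$ sites, where $m$ is arbitrarily large. At a given time the field is a random vector $Y=(Y_1,\dots,Y_m)$ with law $P$ on $[0,1]^m$. For example, $Y_j$ may be the load of household $j$ as a fraction of capacity. An unbounded response must first be transformed to this range, and all statements then refer to the transformed scale. Nothing is assumed about dependence between sites. Norms and inner products are averages over the sites present:
\[
\norm{y}_r=\Bigl(\frac1m\sum_{j=1}^m|y_j|^r\Bigr)^{1/r},\qquad
\langle u,y\rangle=\frac1m\sum_{j=1}^m u_jy_j .
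\]
We write $W(P,P')$ for the Wasserstein distance with cost $\norm{y-y'}_1$.

A monitoring network is a vector $J=(J_1,\dots,J_p)$ of independent uniform sites, drawn independently of the data. Let $P_J$ be the law of $(Y_{J_1},\dots,Y_{J_p})$ given $J$. The finite-dimensional distributions of two fields are compared through
\[
d_k(P,P')=\E\,W(P_J,P'_J),\qquad J=(J_1,\dots,J_k).
\]
The empirical law of $n$ independent draws from $P$ is $\Ph_n$, and its restriction to the network is $\Ph_{n,J}$.

Each site may carry a known attribute $a_j\in[0,1]^\ell$, with $\ell$ fixed, recording for instance its position or a threshold. Put $a=(a_1,\dots,a_m)$. A \emph{parameter} is a real function $T(P,a)$, defined for every $m$, that satisfies the following assumptions.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $T$ is unchanged if the sites are permuted together with their attributes, or if every site is replaced by the same number of identical copies.
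\item\label{A2} There is a nondecreasing function $\omega$, independent of $m$, with $\omega(0+)=0$ and
\[
|T(P,a)-T(P',a')|\le\omega\Bigl(W(P,P')+\frac1m\sum_j|a_j-a_j'|\Bigr).
\]
\end{enumerate}

Positions move with the sites in \ref{A1}, so no exchangeability or stationarity is imposed on the field. Examples are the mean overload $m^{-1}\sum_j\E(Y_j-a_j)_+$, the expected shortfall of a regional load $m^{-1}\sum_ja_jY_j$, and the moments of $m^{-1}\sum_jf(Y_j)$ for Lipschitz $f$. Assumption~\ref{A2} excludes features that depend on a vanishing fraction of the sites or on exact nearest neighbors, such as the maximum over all sites.

\section{Nonparametric estimation of $\ell_r$ quantiles}\label{sec:est}

Fix $1\le r<\infty$, with conjugate exponent $r'$. Throughout, $C$ and $c$ are positive constants that depend only on $r$ and may change between occurrences. Let
\[
M_P(q)=\int\norm{y-q}_r\,dP(y),\qquad q\in\R^m .
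\]
For $\norm{u}_{r'}\le1$, a \emph{$u$-quantile} of $P$ is any minimizer of $M_P(q)-\langle u,q\rangle$. When $r=1$, its $j$th coordinate is a quantile of $Y_j$ of level $(1+u_j)/2$. When $r=2$, it is the quantile used by \citet{DNR}, after rescaling the index. We always use the whole family of indices $u$.

We judge a quantile forecast by its excess loss. The worst excess from using the quantiles of $P'$ when the truth is $P$ is
\[
\Delta_r(P,P')=\sup\Bigl\{M_P(q)-\langle u,q\rangle-\inf_z\bigl[M_P(z)-\langle u,z\rangle\bigr]\Bigr\},
\]
where the supremum is over all $\norm u_{r'}\le1$ and all $u$-quantiles $q$ of $P'$. This is a weak measure of disagreement. If every $u$-quantile of $P'$ is within $\varepsilon$ of a $u$-quantile of $P$ in $\norm\cdot_r$, then $\Delta_r(P,P')\le2\varepsilon$.

\subsection{Key properties of the excess loss}

Let $\mathcal H_r$ consist of the functions $h(y)=m^{-1}\sum_jf_j(y_j)$ on $[0,1]^m$ such that $f_j(0)=0$ and the Lipschitz constants $L_j$ of $f_j$ satisfy $\norm{(L_j)_j}_{r'}\le1$. Each such $h$ is $1$-Lipschitz for $\norm\cdot_r$, so $|h|\le1$ and its oscillation is at most $1$. Define the pseudometric
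\[
Z_r(P,P')=\sup_{h\in\mathcal H_r,\ |t|\le1}\Bigl|\int\min(h,t)\,d(P-P')\Bigr| .
\]
Since $\norm{y-y'}_r^r\le\norm{y-y'}_1$ on the cube, $Z_r\le W^{1/r}\le1$.

\begin{lemma}\label{lem:key}
Let $D=M_P-M_{P'}$. Then
\begin{enumerate}[label=(\alph*)]
\item $\Delta_r(P,P')\le2\sup_q|D(q)|\le C\,Z_r(P,P')^{1/r}$;
\item $|D(q)-D(0)|\le3\,\Delta_r(P,P')^{1/2}(1+\norm q_r)$ for all $q\in\R^m$.
\end{enumerate}
\end{lemma}

\subsection{The kernel estimator}

Suppose that fields $Y(t_i)\in[0,1]^m$ and covariates $X(t_i)\in\R^d$ are observed for $i=1,\dots,n$, and assume the following.

\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} Given all the covariates, the $Y(t_i)$ are independent with laws $P_{X(t_i)}$.
\item\label{B2} $W(P_x,P_{x'})\le L|x-x'|$ for all $x,x'$.
\end{enumerate}

The covariates may have any serial dependence. Condition~\ref{B1} holds in the location-scale model of \citet{DNR}, where the innovations are independent of the covariate process.

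Let $\chi_n$ be a finite set of covariate values. For $x\in\chi_n$, take scalar weights $w_i(x)\ge0$ that sum to one and vanish when $|X(t_i)-x|>b_n$. Both $\chi_n$ and the weights may depend on the covariates but not on the responses. The fitted quantiles are those of $\Ph_x=\sum_iw_i(x)\delta_{Y(t_i)}$. Put $v_n(x)^2=\sum_iw_i(x)^2$.

\begin{proposition}\label{prop:est}
Let $1\le r<\infty$ and assume \ref{B1}--\ref{B2}. For every $m$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:radius}
\Delta_r(P_x,\Ph_x)\le\varepsilon_n(x):=C\Bigl\{v_n(x)\sqrt{\log(e|\chi_n|/\alpha)}+(Lb_n)^{1/r}\Bigr\}^{1/r}\quad\text{for all }x\in\chi_n .
\end{equation}
In particular, $\Delta_r(P,\Ph_n)=O_P(n^{-1/(2r)})$ uniformly in $m$ and $P$.
\end{proposition}

We have not optimized this rate; for $r=2$, see \citet{GYK}. The proposition shows that the quantiles can be learned in any dimension for every $r$. The norms differ in what the learned quantiles reveal.

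\section{Main results}\label{sec:main}

Call $r\in[1,\infty)$ \emph{admissible} if it is neither $1$ nor an even integer.

\subsection{Recovering the finite-dimensional distributions}

The $\ell_r$ version of the energy distance \citep{SR} is
\[
\En_r(P,P')=-\iint\norm{y-y'}_r\,d(P-P')(y)\,d(P-P')(y').
\]

\begin{theorem}\label{thm:inv}
Let $m,k\ge1$, and let $P,P'$ be laws on $[0,1]^m$. The constants below depend only on $r$.
\begin{enumerate}[label=(\alph*)]
\item If $r$ is admissible, then
\[
d_k(P,P')\le C\,\bigl\{\Delta_r(P,P')+1/m\bigr\}^{c/k}.
\]
\item If $1<r<2$, then $0\le\En_r(P,P')\le12\,\Delta_r(P,P')^{1/2}$ and
\[
d_k(P,P')\le C\,\En_r(P,P')^{c/k}.
\]
In particular, the term $1/m$ in (a) can be deleted.
\item The order $1/k$ of the exponent is optimal. For every $r\ge1$, $m\ge k^2$ and $\varepsilon\in(0,1)$, there is a pair of laws with $\Delta_r\le\varepsilon$ and $d_k\ge c\,\varepsilon^{2r/k}$.
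\item For every $r\ge1$, we have $\Delta_r(P,P')\le C\{d_k(P,P')+1/k\}^{c}$.
\end{enumerate}
\end{theorem}

Hence, for admissible $r$ and any sequence of pairs with $m\to\infty$, the excess loss tends to zero if and only if $d_k\to0$ for every $k$. For the remaining exponents no inversion is possible, even if finitely many of them are used together.

\begin{proposition}\label{prop:bad}
For every integer $R\ge2$ there are laws $P_m,P'_m$ on $[0,1]^m$ and a Lipschitz function $f:[0,1]\to[0,1]$ such that
\[
\Delta_1(P_m,P'_m)=0,\qquad \Delta_r(P_m,P'_m)\le Cm^{-1/r^2}\quad\text{for all even }r\le R,
\]
while the parameter $T(P)=\int\{m^{-1}\sum_jf(y_j)\}^2\,dP(y)$ satisfies
\[
\lim_{m\to\infty} T(P'_m)=2\lim_{m\to\infty}T(P_m)>0 .
\]
\end{proposition}

\subsection{Universality}

Below, \emph{uniformly} refers to convergence in probability, uniformly over $m$, $P$ and $a$. Estimators may be randomized and may use the value of $m$.

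\begin{theorem}\label{thm:main}
Let $T$ satisfy \ref{A1}--\ref{A2}. The following are equivalent, and we call $T$ \emph{estimable} when they hold.
\begin{enumerate}[label=(\roman*)]
\item Some estimator based on $a$ and on $n$ independent copies of the whole field converges uniformly to $T(P,a)$ as $n\to\infty$.
\item Some estimator based on the exact law $P_J$ and the attributes $a_J$ of $p$ random sites converges uniformly to $T(P,a)$ as $p\to\infty$.
\item $T(\Ph_{n,J},a_J)$ converges uniformly to $T(P,a)$ as $\min(n,p)\to\infty$.
\end{enumerate}
If $r$ is admissible, they are also equivalent to the following.
\begin{enumerate}[label=(\roman*),start=4]
\item For every $\delta>0$ there is $\varepsilon>0$ such that, for all $m$, $P$ and $P'$,
\[
\Delta_r(P,P')+1/m\le\varepsilon\quad\Longrightarrow\quad\sup_a|T(P,a)-T(P',a)|\le\delta .
\]
\end{enumerate}
For $1<r<2$, the term $1/m$ may be deleted. If $r\in\{1,2,4,6,\dots\}$, then (iv) still implies estimability, but some estimable parameter violates (iv).
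\end{theorem}

Estimability is a modest requirement. Suppose that some method estimates $T$ uniformly from $n$ times and $p_n$ random sites along one sequence $p_n$, for instance one with $p_n=o(\sqrt n)$. Then (i) holds, so the plug-in estimator works with no relation between $n$ and $p$. Moreover, $T$ is then determined by the quantiles of every admissible norm, in the sense of (iv).

The proof of Theorem~\ref{thm:inv}(a) explains the exceptional exponents. We evaluate $M_P$ at a random point $q$ with independent coordinates. For each $y$, the quantity $\norm{y-q}_r^r$ is then close to an additive function of $y$. When $r$ is not even, the laws of the coordinates can be chosen to perturb this function in any smooth additive direction. When $r>1$, every Taylor coefficient of the outer root is nonzero, and this exposes all moments of the additive function. The first step fails for even $r$, and the second fails for $r=1$.

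\section{Statistical inference: confidence sets and testing}\label{sec:inf}

\subsection{Simultaneous confidence sets}

With a known bound $L$ and the radius in \eqref{eq:radius}, define
\[
I_n(T,a,x)=\bigl\{T(P,a):\ \Delta_r(P,\Ph_x)\le\varepsilon_n(x)\bigr\}.
\]
These sets depend on the responses only through the fitted quantiles.

\begin{corollary}\label{cor:sets}
Assume \ref{B1}--\ref{B2}. With probability at least $1-\alpha$, we have $T(P_x,a)\in I_n(T,a,x)$ for all parameters $T$, all $a$ and all $x\in\chi_n$. Suppose also that $r$ is admissible, that $\max_x\varepsilon_n(x)\to0$ in probability, and, if $r>2$, that $m\to\infty$. Then for every estimable $T$,
\[
\sup_a\max_{x\in\chi_n}\operatorname{diam}I_n(T,a,x)\to0\quad\text{in probability}.
\]
\end{corollary}

The coverage statement allows the parameter to be chosen after seeing the data. We make no claim about the cost of computing these sets.

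\subsection{A test of homogeneity}

Suppose that two periods provide independent samples of size $n$ from laws $P$ and $P'$ on $[0,1]^m$.

\begin{corollary}\label{cor:test}
Let $1<r<2$. The test that rejects $P=P'$ when $\En_r(\Ph_n,\Ph'_n)>2/(\alpha n)$ has level at most $\alpha$ for every $m$. Its power is at least $1-\alpha$ whenever $d_k(P,P')>C(\alpha n)^{-c/k}$ for some $k\ge1$.
\end{corollary}

The statistic takes $O(n^2m)$ operations and requires neither $k$ nor a grouping of the sites. \citet{ZS} ask whether differences beyond the univariate marginals can be detected in high dimension. The corollary gives a positive answer for bounded data and differences that are visible at randomly chosen sites. It does not cover differences confined to short-range dependence.

\section{Proofs}\label{sec:proofs}

Throughout, $\nu=P-P'$ and $\nu_J=P_J-P'_J$. We begin with the results of Section~\ref{sec:est}.

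\begin{proof}[Proof of Lemma~\ref{lem:key}]
(a) The two objective functions differ by $D$. A minimizer of one therefore has excess at most $2\sup|D|$ for the other. In particular $\Delta_r\le2$.

For the second inequality, fix $q$, put $\rho=\norm q_r$, and let
\begin{equation}\label{eq:hq}
h_q(y)=\frac{\norm{y-q}_r^r-\rho^r}{r(1+\rho)^{r-1}} .
\end{equation}
Its $j$th summand has Lipschitz constant at most $\{(1+|q_j|)/(1+\rho)\}^{r-1}$, so $h_q\in\mathcal H_r$ by Minkowski's inequality. For $\kappa\in(0,1]$, set
\[
\varphi(x)=\{\rho^r+\kappa^r+r(1+\rho)^{r-1}x\}^{1/r}.
\]
On the interval $[x_0,x_1]=h_q([0,1]^m)$, this function is concave and at least $\max(\kappa,\rho-1)$. Hence
\begin{equation}\label{eq:phi}
0\le\varphi(h_q(y))-\norm{y-q}_r\le\kappa,\qquad
0\le\varphi'=\{(1+\rho)/\varphi\}^{r-1}\le(3/\kappa)^{r-1}.
\end{equation}
On the same interval, up to an additive constant,
\[
\varphi(x)=\varphi'(x_1)\min(x,x_1)+\int_{x_0}^{x_1}\min(x,t)\{-\varphi''(t)\}\,dt .
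\]
This is a positive mixture of total mass $\varphi'(x_0)$. Thus $|D(q)|\le\kappa+(3/\kappa)^{r-1}Z_r$. Take $\kappa=Z_r^{1/r}$, or let $\kappa\to0$ if $Z_r=0$.

(b) Write $\varepsilon=\Delta_r(P,P')$. Given two points $q_0,q_N$, put $z=(q_N-q_0)/N$ and $q_i=q_0+iz$ for $-1\le i\le N$. Let $u_i$ be a subgradient of $M_{P'}$ at $q_i$. Since $M_{P'}$ is $1$-Lipschitz, $\norm{u_i}_{r'}\le1$, and $q_i$ is a $u_i$-quantile of $P'$. Therefore
\[
M_P(q_{i+1})-M_P(q_i)\ge\langle u_i,z\rangle-\varepsilon\ge M_{P'}(q_i)-M_{P'}(q_{i-1})-\varepsilon .
\]
Summing over $0\le i<N$ gives $D(q_N)-D(q_0)\ge-2\norm z_r-N\varepsilon$. Apply this in both directions between $0$ and $q$ to get
\[
|D(q)-D(0)|\le2\norm q_r/N+N\varepsilon .
\]
Take $N=\lceil\varepsilon^{-1/2}\rceil$, or let $N\to\infty$ if $\varepsilon=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Condition on the covariates and fix $x$. Write $w_i=w_i(x)$, $v=v_n(x)$ and $\bar P=\sum_iw_iP_{X(t_i)}$. By \ref{B2}, $Z_r(P_x,\bar P)\le(Lb_n)^{1/r}$.

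Let $\epsilon_i$ be independent random signs. Since $\min(h,t)=t+\min(h-t,0)$, symmetrization and contraction \citep[Chapters 4 and 6]{LT} give
\[
\E Z_r(\bar P,\Ph_x)\le4v+4\,\E\sup_{h\in\mathcal H_r}\Bigl|\sum_i\epsilon_iw_ih(Y(t_i))\Bigr| .
\]
Write $f_j(y)=\int_0^1f_j'(z)\mathbf 1\{z<y\}\,dz$. By H\"older's inequality the last supremum is at most $\norm{(V_j)_j}_r$, where
\[
V_j=\int_0^1\Bigl|\sum_i\epsilon_iw_i\mathbf 1\{z<Y_j(t_i)\}\Bigr|\,dz .
\]
The inequalities of Jensen and Khintchine give $\E V_j^r\le Cv^r$. Hence $\E Z_r(\bar P,\Ph_x)\le Cv$.

Changing $Y(t_i)$ changes $Z_r(\bar P,\Ph_x)$ by at most $w_i$. By the bounded differences inequality, it exceeds $(C+t)v$ with probability at most $e^{-2t^2}$. A union bound over $\chi_n$, the triangle inequality for $Z_r$ and Lemma~\ref{lem:key}(a) give \eqref{eq:radius}. The last assertion is the case of a constant covariate, equal weights and $L=0$.
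\end{proof}

The inversion theorem needs two lemmas. Fix an integer $s>2r+3$, and let $\norm f_{C^s}$ be the largest supremum norm of $f,f',\dots,f^{(s)}$.

\begin{lemma}\label{lem:rep}
Let $r$ be admissible. For every real $f\in C^s[0,1]$ there is a real function $g$ on $\R$ with $\int g=0$ such that
\[
|g(t)|\le C\norm f_{C^s}(1+|t|)^{-s},\qquad
\int_\R|y-t|^rg(t)\,dt=f(y)\quad(0\le y\le1).
\]
\end{lemma}

\begin{proof}
Since $r$ is not even, there is an integer $N\ge0$ with $2N<r<2N+2$. Let $R_N(x)$ be $\cos x$ minus its Taylor polynomial of degree $2N$. This remainder has constant sign, and $R_N(\xi)|\xi|^{-r-1}$ is integrable. By scaling, for some $\Lambda_r\ne0$,
\begin{equation}\label{eq:cos}
|t|^r=\Lambda_r\int_\R R_N(\xi t)\,|\xi|^{-r-1}\,d\xi .
\end{equation}

Extend $f$ to a $C^s$ function supported in $[-1,2]$. Then subtract a linear combination of fixed smooth functions supported in $[2,3]$, so that $\int t^if(t)\,dt=0$ for $0\le i\le s$. These operations increase the $C^s$ norm by at most a constant factor. The transform $\hat f(\xi)=\int e^{-\ii\xi t}f(t)\,dt$ now vanishes to order $s+1$ at zero. Its derivatives of order at most $s$ are bounded by $C\norm f_{C^s}(1+|\xi|)^{-s}$. Define the real function $g$ by
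\[
\hat g(\xi)=(2\pi\Lambda_r)^{-1}|\xi|^{r+1}\hat f(\xi).
\]
Then $\hat g\in C^s$. Its derivatives of order at most $s$ vanish at zero and have $L_1$ norm at most $C\norm f_{C^s}$. This gives the stated decay of $g$, and shows that its moments of orders $0,\dots,2N$ vanish. By \eqref{eq:cos}, Fubini's theorem and Fourier inversion,
\[
\int|y-t|^rg(t)\,dt
=\Lambda_r\int\Bigl[\int\cos\{\xi(y-t)\}\,g(t)\,dt\Bigr]\frac{d\xi}{|\xi|^{r+1}}
=\frac1{2\pi}\int e^{\ii\xi y}\hat f(\xi)\,d\xi=f(y).\qedhere
\]
\end{proof}

For $\xi\in\Z^k$, put $\hat\nu_J(\xi)=\int\exp(\ii\pi\sum_{i=1}^k\xi_iy_{J_i})\,d\nu(y)$.

\begin{lemma}\label{lem:smooth}
If $\E|\hat\nu_J(\xi)|^2\le C^k\varepsilon\prod_{i=1}^k(1+|\xi_i|)^{2s}$ for all $\xi\in\Z^k$, then $d_k(P,P')\le C\varepsilon^{c/k}$.
\end{lemma}

\begin{proof}
It suffices to treat $0<\varepsilon<1$. Embed $[0,1]$ isometrically in the circle $\R/2\Z$, which has diameter one. Add independent noise with the Fej\'er density of degree $N\ge1$ to each coordinate. This moves each law by at most $CN^{-1/2}$ in $W$, because the cost is an average over coordinates.

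The distance between the two smoothed laws is at most the $L_2$ distance between their densities with respect to the uniform law. By Parseval's identity and Jensen's inequality,
\[
d_k(P,P')\le CN^{-1/2}+\Bigl(\sum_{\max_i|\xi_i|\le N}\E|\hat\nu_J(\xi)|^2\Bigr)^{1/2}
\le CN^{-1/2}+\bigl\{(C_1N^{2s+1})^k\varepsilon\bigr\}^{1/2},
\]
where $C_1$ depends only on $r$. Choose the largest integer $N$ with $C_1N^{2s+1}\le\varepsilon^{-1/(2k)}$. If $N\ge1$, the first term is at most $C\varepsilon^{c/k}$ and the second is at most $\varepsilon^{1/4}$. If $N=0$, then $\varepsilon^{1/k}\ge C_1^{-2}$, and the claim follows from $d_k\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}(a)]
Put $\eta=\Delta_r(P,P')+1/m$ and $\beta=1/\max(2,r)$. We may assume $\eta\le1$. Let $\mathcal A$ be the convex, symmetric set of real functions
\[
A(y)=\frac1m\sum_jf_j(y_j),\qquad\max_j\norm{f_j}_{C^s}\le1 .
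\]

\emph{Step 1: a random evaluation point.}
Let $\gamma$ be the probability density proportional to $(1+|t|)^{-s}$, and put
\[
\Psi(y)=\frac1m\sum_j\int|y_j-t|^r\gamma(t)\,dt .
\]
Fix $A\in\mathcal A$, and let $g_j$ represent $f_j$ as in Lemma~\ref{lem:rep}. There is $c_0>0$, depending only on $r$, such that each $\gamma+c_0g_j$ is a probability density bounded by $2\gamma$. Draw $\zeta_1,\dots,\zeta_m$ independently from these densities. Since $\gamma$ has a finite moment of order $2r$, for every $y\in[0,1]^m$,
\[
\E\norm{y-\zeta}_r^r=B(y):=\Psi(y)+c_0A(y)\in[0,H],\qquad
\operatorname{Var}\bigl(\norm{y-\zeta}_r^r\bigr)\le C/m,
\]
where $H\ge1$ depends only on $r$.

For $t\ge1$, obtain $q$ from $\zeta$ by adding $(mt)^{1/r}$ to the first coordinate. Then
\[
\bigl|\norm{y-q}_r-(t+\norm{y-\zeta}_r^r)^{1/r}\bigr|\le2m^{-1/r}|y_1-\zeta_1| .
\]
Indeed, the two terms agree when $y_1-\zeta_1$ is replaced by zero, and this replacement changes each by at most $m^{-1/r}|y_1-\zeta_1|$. The map $x\mapsto(t+x)^{1/r}$ is $1$-Lipschitz on $[0,\infty)$, so
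\[
\bigl|\E\norm{y-q}_r-\{t+B(y)\}^{1/r}\bigr|\le Cm^{-\beta}.
\]
Integrate against $\nu$, and use Lemma~\ref{lem:key}(b) with $\E\norm q_r\le Ct^{1/r}$. This gives
\begin{equation}\label{eq:probe}
\Bigl|\int(t+B)^{1/r}\,d\nu-D(0)\Bigr|\le C\eta^\beta t^{1/r},\qquad t\ge1 .
\end{equation}

\emph{Step 2: moments.}
Since $\nu$ is a difference of probability measures, the integral in \eqref{eq:probe} has modulus at most $Ht^{1/r-1}$. Taking $t=\eta^{-\beta}$ gives $|D(0)|\le C\eta^{\beta(1-1/r)}$. The exponent is positive because $r>1$. The function
\[
G(z)=\int(1+zB/H)^{1/r}\,d\nu
\]
is analytic and bounded by $4$ on the unit disc. By \eqref{eq:probe} with $t=H/z$, it satisfies $|G(z)|\le C\eta^c$ on $[0,1)$.

We apply the two-constants theorem \citep[Chapter 4]{Ransford} in the disc slit along $[0,1)$. It gives $|G(z)|\le(C\eta^c)^{\theta(z)}4^{1-\theta(z)}$, where $\theta(z)$ is the harmonic measure of the slit. On $|z|=1/2$, this measure is bounded below by an absolute positive constant. Hence $|G|\le C\eta^c$ on that circle, and Cauchy's estimate yields
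\[
\Bigl|\binom{1/r}{k}\Bigr|\,\Bigl|\int B^k\,d\nu\Bigr|\le C(2H)^k\eta^c .
\]
As $0<1/r<1$, we have
\begin{equation}\label{eq:binom}
\Bigl|\binom{1/r}{k}\Bigr|\ge\frac{r-1}{r^2k^2},\qquad k\ge1 .
\end{equation}
It follows that
\begin{equation}\label{eq:mom}
\Bigl|\int(\Psi+c_0A)^k\,d\nu\Bigr|\le C^k\eta^c\qquad\text{for all }A\in\mathcal A,\ k\ge1 .
\end{equation}

\emph{Step 3: polarization.}
For $A_1,\dots,A_k\in\mathcal A$ and independent random signs $\epsilon_i$,
\[
\E\Bigl[\epsilon_1\cdots\epsilon_k\Bigl(\Psi+\frac{c_0}k\sum_i\epsilon_iA_i\Bigr)^k\Bigr]
=k!\,(c_0/k)^k\prod_iA_i .
\]
The average $k^{-1}\sum_i\epsilon_iA_i$ belongs to $\mathcal A$, and $k^k/k!\le e^k$. So \eqref{eq:mom} gives
\begin{equation}\label{eq:prod}
\Bigl|\int A_1\cdots A_k\,d\nu\Bigr|\le C^k\eta^c .
\end{equation}
Splitting into real and imaginary parts extends this to complex summands, at the cost of a factor $2^k$. By independence of the sampled sites,
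\[
\E|\hat\nu_J(\xi)|^2=\iint\prod_{i=1}^k\Bigl\{\frac1m\sum_je^{\ii\pi\xi_i(y_j-y'_j)}\Bigr\}\,d\nu(y)\,d\nu(y').
\]
For fixed $y'$, the summands of the $i$th factor have $C^s$ norm at most $(1+\pi|\xi_i|)^s$. By \eqref{eq:prod}, the double integral is at most $C^k\eta^c\prod_i(1+|\xi_i|)^s$. Lemma~\ref{lem:smooth} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}(b)]
We have $\En_r=-\int\{D(q)-D(0)\}\,d\nu(q)\le12\Delta_r^{1/2}$ by Lemma~\ref{lem:key}(b).

We next show that, for large $H\ge1$, the kernel $K(x,x')=H-|x-x'|^r$ satisfies
\begin{equation}\label{eq:dom}
\Bigl|\int f\,d\sigma\Bigr|^2\le C\norm f_{C^s}^2\iint K\,d\sigma\,d\bar\sigma
\end{equation}
for all finite complex measures $\sigma$ on $[0,1]$ and all $f\in C^s[0,1]$. Positive definiteness of $K$ is known \citep{GSS}, but we need this quantitative form. It suffices to treat real $\sigma$ and $f$.

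Let $Q(\sigma,\sigma')=-\iint|x-x'|^r\,d\sigma(x)\,d\sigma'(x')$. For measures of total mass zero with finite $r$th absolute moment, \eqref{eq:cos} with $N=0$ gives
\[
Q(\sigma,\sigma)=|\Lambda_r|\int|\hat\sigma(\xi)|^2|\xi|^{-r-1}\,d\xi\ge0 .
\]
Now let $\sigma$ on $[0,1]$ have mass $\mu$. Fix a smooth probability density $\gamma_0$ with compact support in $(0,1)$, and put $\sigma_0=\sigma-\mu\gamma_0$. With $g$ from Lemma~\ref{lem:rep}, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Bigl|\int f\,d\sigma_0\Bigr|^2=Q(\sigma_0,g)^2\le Q(g,g)\,Q(\sigma_0,\sigma_0)\le C\norm f_{C^s}^2\,Q(\sigma_0,\sigma_0).
\end{equation}
Apply this to the smooth function $f=|\cdot|^r*\gamma_0$ to obtain $|Q(\sigma_0,\gamma_0)|\le CQ(\sigma_0,\sigma_0)^{1/2}$. Expanding $Q(\sigma,\sigma)$ then shows that it is at least $\frac12Q(\sigma_0,\sigma_0)-C\mu^2$. For large $H$,
\[
\iint K\,d\sigma\,d\sigma=H\mu^2+Q(\sigma,\sigma)\ge\tfrac12\{Q(\sigma_0,\sigma_0)+\mu^2\}.
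\]
Together with \eqref{eq:cs}, this proves \eqref{eq:dom}.

We have $\norm{y-y'}_r^r=H-m^{-1}\sum_jK(y_j,y'_j)$. Also, $(1-x)^{1/r}=1-\sum_{k\ge1}|\binom{1/r}{k}|x^k$ uniformly on $[0,1]$. Therefore
\begin{equation}\label{eq:series}
\En_r(P,P')=\sum_{k\ge1}\Bigl|\binom{1/r}{k}\Bigr|H^{1/r-k}\;\E\iint K^{\otimes k}\,d\nu_J\,d\nu_J ,
\end{equation}
where $J$ has length $k$ in the $k$th term. Every term is nonnegative.

Inequality \eqref{eq:dom} says that $C\norm f_{C^s}^2K$ dominates $f\otimes\bar f$ in the positive semidefinite order. This order is preserved by tensor products of positive semidefinite kernels. Take $f(x)=e^{\ii\pi\xi_ix}$ in the $i$th factor, and use \eqref{eq:series} and \eqref{eq:binom}. We obtain
\[
\E|\hat\nu_J(\xi)|^2\le C^k\,\En_r(P,P')\prod_i(1+|\xi_i|)^{2s},
\]
and Lemma~\ref{lem:smooth} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}(c) and (d)]
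(c) Let $P$ be uniform on the cube. By Proposition~\ref{prop:est}, some law $P'$ with $N\le C\varepsilon^{-2r}$ atoms has $\Delta_r(P,P')\le\varepsilon$. With probability at least $1/2$ the $k$ sampled sites are distinct, and then $P_J$ is uniform. A ball of radius $t$ for $\norm\cdot_1$ in $\R^k$ has volume $(2tk)^k/k!\le(2et)^k$. For $t=(2N)^{-1/k}/(2e)$, the balls around the atoms of $P'_J$ cover at most half of the cube. Hence $d_k\ge t/4\ge c\varepsilon^{2r/k}$.

(d) For $h\in\mathcal H_r$, put $h_J(y)=k^{-1}\sum_if_{J_i}(y_{J_i})$. For fixed $y$ the summands are independent, with mean $h(y)$ and $L_{r'}$ norm at most one. Thus $\E|h_J(y)-h(y)|\le Ck^{-1/\max(2,r)}$. This follows from the variance if $r\le2$, and from the moment inequality of \citet{vBE} if $r>2$. Moreover,
\[
\Bigl|\int\min(h_J,t)\,d\nu\Bigr|\le\norm{(L_{J_i})_i}_{r'}\,W(P_J,P'_J)^{1/r}.
\]
By H\"older's inequality the right side has mean at most $d_k^{1/r}$. So $Z_r\le d_k^{1/r}+Ck^{-1/\max(2,r)}$, and Lemma~\ref{lem:key}(a) gives the claim.
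\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bad}]
Let $S$ be binomial with parameters $R+1$ and $1/2$, and let $\lambda$ be the law of $S/(R+1)$. Let $\lambda_1$ be its conditional law given that $S$ has the parity of $R+1$, and let $\lambda_0$ be its conditional law given the other parity. Then $\lambda=(\lambda_0+\lambda_1)/2$. The three laws share their first $R$ moments, since a difference of order $R+1$ annihilates polynomials of degree at most $R$. Set
\[
P_m=\lambda^{\otimes m},\qquad P'_m=\tfrac12\bigl(\lambda_0^{\otimes m}+\lambda_1^{\otimes m}\bigr),\qquad f(y)=\{(R+1)y-R\}_+ .
\]
The means of $f$ under $\lambda_0,\lambda_1,\lambda$ are $0,2^{-R},2^{-R-1}$. By the law of large numbers, $T(P_m)\to4^{-R-1}$ and $T(P'_m)\to2\cdot4^{-R-1}$.

The two fields have the same univariate marginals, so $\Delta_1=0$. Let $r\le R$ be even. The function $h_q$ in \eqref{eq:hq} is then a sum of univariate polynomials of degree $r$. It has the same mean under the three product laws. As $r'\le2$, its variance under each is at most
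\[
m^{-2}\sum_jL_j^2\le m^{-2}\Bigl(\sum_jL_j^{r'}\Bigr)^{2/r'}\le m^{-2/r}.
\]
By \eqref{eq:phi}, $|D(q)|\le\kappa+2(3/\kappa)^{r-1}m^{-1/r}$ for every $q$. Take $\kappa=m^{-1/r^2}$ and apply Lemma~\ref{lem:key}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use two auxiliary statements:
\begin{align}
T(\Ph_n,a)-T(P,a)&\to0\quad\text{uniformly as }n\to\infty,\label{eq:time}\\
T(P_J,a_J)-T(P,a)&\to0\quad\text{uniformly as }p\to\infty.\label{eq:space}
\end{align}

\emph{(i) implies \eqref{eq:time}.}
Given $\delta,\alpha>0$, choose $n$ so that the estimator has error at most $\delta$ with probability at least $1-\alpha$, for every $m,P,a$. Draw $N\ge n^2/\alpha$ observations from $P$, resample $n$ of them with replacement, and apply the estimator to the resample. Given the data, the resample is a sample from $\Ph_N$. Given instead that no index is repeated, which has probability at least $1-\alpha$, it is a sample from $P$. Thus, with probability at least $1-3\alpha$, the estimate is within $\delta$ of both $T(\Ph_N,a)$ and $T(P,a)$.

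\emph{(ii) implies \eqref{eq:space}.}
Choose $p$ in the same way, and draw $J$ of length $N\ge p^2/\alpha$. Make $N$ copies of each site of $(P,a)$, and $m$ copies of each site of $(P_J,a_J)$. Both populations now have $mN$ sites, and their values of $T$ are unchanged. Resample $p$ entries of $J$ with replacement and apply the estimator for population size $mN$. Given $J$, its input is distributed as a network from the second population. Given that no resampling index is repeated, its input is distributed as a network from the first. We conclude as before.

\emph{\eqref{eq:time} implies \eqref{eq:space}.}
Fix $n$ and a sample $Y^1,\dots,Y^n$. Let $\pi$ be the empirical law of the $m$ points $(a_j,Y^1_j,\dots,Y^n_j)\in[0,1]^{\ell+n}$, and let $\pi_p$ be that of the $p$ points selected by $J$. Let $\tau_p$ be their Wasserstein distance for the cost $|a-a'|+n^{-1}\sum_i|y^i-y'^i|$.

Duplicate the sites so that both populations have size $mp$. By Birkhoff's theorem, an optimal coupling is then given by a permutation. Assumptions \ref{A1}--\ref{A2} yield
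\[
|T(\Ph_n,a)-T(\Ph_{n,J},a_J)|\le\omega(\tau_p).
\]
The measure $\pi_p$ is the empirical law of $p$ independent draws from $\pi$, on a cube of fixed dimension. Partitioning that cube into finitely many small cells shows that $\E\tau_p\to0$ uniformly in $\pi$.

By \eqref{eq:time}, applied to $P$ and conditionally to $P_J$, the two values of $T$ in the last display are uniformly close to $T(P,a)$ and $T(P_J,a_J)$ for large $n$. Choosing first $n$ and then $p$ proves \eqref{eq:space}.

\emph{\eqref{eq:space} implies (iv) for admissible $r$.}
Choose a network size $k$ such that, for every $m,P,a$, the error in \eqref{eq:space} is at most $\delta/3$ with probability at least $3/4$. Choose $\kappa>0$ with $\omega(\kappa)\le\delta/3$. By Theorem~\ref{thm:inv}(a), $d_k(P,P')\le\kappa/4$ once $\Delta_r(P,P')+1/m$ is small enough. In that case $W(P_J,P'_J)\le\kappa$ with probability at least $3/4$. Some $J$ therefore satisfies this bound and the error bounds for both $P$ and $P'$. Hence $|T(P,a)-T(P',a)|\le\delta$. For $1<r<2$, use Theorem~\ref{thm:inv}(b) to delete $1/m$.

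\emph{(iv) implies \eqref{eq:time} for every $r\ge1$.}
By \ref{A1}, we may duplicate the sites until $1/m\le\varepsilon/2$. Proposition~\ref{prop:est} shows that $\Delta_r(P,\Ph_n)\le\varepsilon/2$ with probability tending to one, uniformly in $m$ and $P$.

\emph{Conclusion.}
Statements \eqref{eq:time} and \eqref{eq:space} imply (i) and (ii) respectively. So (i), (ii), \eqref{eq:time}, \eqref{eq:space} and (iv) for any admissible $r$ are all equivalent. Applying \eqref{eq:time} conditionally to $P_J$, and then \eqref{eq:space}, gives (iii). Conversely, (iii) with $p=n$ supplies a randomized estimator for (i).

Finally, the parameter in Proposition~\ref{prop:bad} satisfies \ref{A1}--\ref{A2}. It is the mean of a statistic with values in $[0,1]$, so it is estimable. Taking $R\ge r$ shows that (iv) fails for it when $r=1$ or $r$ is even.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:sets} and~\ref{cor:test}]
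Coverage holds on the event in Proposition~\ref{prop:est}. The diameters tend to zero by condition (iv), applied with $P'=\Ph_x$.

For the test, \eqref{eq:series} shows that $\En_r(P,P')$ is a squared Hilbert seminorm of $P-P'$. For independent $Y,Y'$ with law $P$,
\[
\E\,\En_r(P,\Ph_n)=n^{-1}\E\norm{Y-Y'}_r\le1/n .
\]
By independence and Markov's inequality, $(\Ph_n-P)-(\Ph'_n-P')$ has squared seminorm at most $2/(\alpha n)$ with probability at least $1-\alpha$. On this event the test accepts if $P=P'$, and it rejects if $\En_r(P,P')>8/(\alpha n)$. By Theorem~\ref{thm:inv}(b), the stated separation in $d_k$ implies the latter inequality.
\end{proof}

\section{A model of peak demand}\label{sec:ex}

Take $R=2$ in the proof of Proposition~\ref{prop:bad}. The two household load distributions are
\[
\lambda_0=\tfrac14\delta_0+\tfrac34\delta_{2/3},\qquad
\lambda_1=\tfrac34\delta_{1/3}+\tfrac14\delta_1 .
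\]
Both have mean $\mu=1/2$ and variance $\sigma^2=1/12$. Under $P_m$, about one eighth of the households are at full capacity at any time. Under $P'_m$, no household is at capacity half of the time, and about one quarter are at capacity otherwise. In the limit, a network that can serve one fifth of its households at full load never fails under $P_m$ and fails half of the time under $P'_m$. Nevertheless, the site-by-site quantiles of the two fields coincide, and their Euclidean quantiles can be exchanged with vanishing excess loss.

The loss of information is explicit for the index $u=(2\tau-1,\dots,2\tau-1)$, $0<\tau<1$. Under $P_m$ with $m\ge2$, the Euclidean quantile is unique and hence constant across sites. Its common value minimizes a convex function of $z$ that converges pointwise to $\{\sigma^2+(z-\mu)^2\}^{1/2}-(2\tau-1)z$. The value therefore tends to
\[
\mu+\sigma\,\frac{2\tau-1}{2\sqrt{\tau(1-\tau)}} .
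\]
This is the mean--variance formula of \citet{Scarf}, and it contains no further information about the tail.

The intermediate norms separate the two fields. Put
\[
A=\frac{6\cdot2^r}{16\cdot3^r},\qquad B=\frac{15+3^r}{16\cdot3^r}.
\]
These are the means of $|x-x'|^r$ for independent draws from the same $\lambda_i$ and from different $\lambda_i$ respectively. By the law of large numbers,
\[
\lim_{m\to\infty}\En_r(P_m,P'_m)=\Bigl(\frac{A+B}2\Bigr)^{1/r}-\frac{A^{1/r}+B^{1/r}}2 .
\]
The limit vanishes at $r=1$ by linearity, and at $r=2$ because $A=B$. It is positive for $1<r<2$, since the only real zeros of $3^r-6\cdot2^r+15$ are $2$ and $4$. At $r=3/2$ it is about $3\times10^{-4}$. Corollary~\ref{cor:test} therefore calls for a long record in this example, but the required length stays bounded as the number of households grows.

\end{document}
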